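# What to ask in slow persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which evidence should a persuader gather when evidence accumulates slowly? I extend the two-state model of Escudé and Sinander (2023) to an arbitrary state space. The sender designs Brownian experiments adaptively, subject to a bound on how fast any two states are told apart. A single pair of inequalities characterises the state-contingent discount factors that she can attain at a stopping time. This yields an exact solution of approval problems in which the prior is atomless, approval is governed by finitely many linear inequalities on beliefs, and the sender is sufficiently eager (for instance, she always prefers approval). She optimally asks one fixed yes-or-no question, and her value is an explicit counterpart of the concave envelope. The question depends on the speed, so the two-state comparative statics fail: different speeds can yield Blackwell-incomparable information, and slowness can benefit the decision-maker. I also identify the outcome in the slow limit with many ordered actions, when the sender prefers higher actions and the decision-maker's payoff is strictly concave in his action and free of ties.

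## 1 Introduction

Before evidence can be gathered, somebody has to choose a hypothesis. A drug company may try to show that its treatment beats the existing one, or only that it is not much worse. The weaker claim is more often true. But it must be established with greater confidence before a regulator is moved, and confidence takes time to build.

Escudé and Sinander (2023) ask what optimal persuasion is worth, and what it looks like, when information can only be produced gradually. They answer for two states. There is then only one thing to investigate, and the sender decides when to stop. With more states she must also decide what to investigate, and she may revise that choice after every observation. The result is a control problem with a discontinuous payoff, whose state variable is an entire probability distribution.

This paper solves that problem for the leading application, persuasion to approve. The state space is arbitrary. At each instant the sender may run any Brownian experiment that separates no two states faster than the experiment of Escudé and Sinander does.

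The first result describes what this constraint permits. Let $q(\theta)$ be the expected discount factor, in state $\theta$, at the time when the sender stops. Theorem 1 says that a function $q$ is attainable if and only if
$$\rho^{\xi}\le q\le\rho^{\xi-1}\quad\text{for some }\rho\in[0,1],$$
where $\xi>1$ measures impatience relative to the speed of information.

Theorem 2 uses this to find the value and form of optimal persuasion. Suppose that approval is granted whenever the belief satisfies finitely many linear inequalities, that the prior is atomless, and that the sender is eager in the sense of §2.3. Then adaptivity is worthless. The sender divides the states into two classes once and for all, and tests one against the other until she wins approval. Her value is obtained from the dual formula for the concave envelope by replacing the value of full information with the value of a perpetual option.

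The two-state model is therefore the right reduced form for these problems. But its two states are chosen by the sender, and her choice moves with the speed. In the canonical example, a slow sender tests nearly the hypothesis that the decision-maker cares about. A faster sender tests a weaker hypothesis to a higher standard. No two speeds produce Blackwell-comparable long-run information (Proposition 1), whereas with two states a faster sender always provides more. A three-action example shows that the decision-maker can strictly prefer a slower sender.

Finally, I study the slow limit. Escudé and Sinander point out that information provision need not vanish there. Theorem 3 says what it converges to when there are many states and many ordered actions, the sender prefers higher actions, and the decision-maker's payoff is strictly concave in his action and free of ties. The limiting outcome is that of testing whether the decision-maker would gain from moving up one step, until he is first indifferent between two actions. It does not depend on the sender's cardinal payoffs.

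### 1.1 Related literature

Persuasion by gradual evidence has been studied by Brocas and Carrillo (2007), Henry and Ottaviani (2019), Che, Kim and Mierendorff (2023) and Escudé and Sinander (2023). These models have two states, so the choice of hypothesis does not arise. Koh, Sanguanmoo and Zhong (2024) allow many states, but their baseline sender can produce information instantly.

Zhong (2022) and Sannikov and Zhong (2024) study flexible learning that is costly or limited in speed. The latter characterise the attainable distributions of stopping beliefs and times, and Theorem 1 is a result in that spirit. Their constraint bounds one aggregate measure of how fast the belief moves, whereas mine applies to each pair of states separately. The adaptive choice among noisy experiments goes back to Chernoff (1959). In the noisy twenty-questions problem of Jedynak, Frazier and Sznitman (2012), the optimal question changes with each answer.

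Several ingredients are borrowed. Discounted powers of a likelihood ratio, or of an e-process, are used to bound discounted rejection times by Clerico et al. (2026) and Chugg, Ghosh and Ramdas (2026). The use of Hölder's inequality in Theorem 1 is the "probability preservation" argument of Rényi differential privacy (Mironov, 2017). Pairwise constraints on static experiments are familiar from the privacy literature, where Kairouz, Oh and Viswanath (2016) obtain two-valued optimal likelihoods and Pan et al. (2024) study persuasion. The function $\Phi$ below is the option value of McDonald and Siegel (1986). The contribution here is the exact characterisation of what adaptive experiments attain, and the solution of the persuasion problems that follows from it.

### 1.2 Roadmap

The model is in §2, and the attainable discount factors are characterised in §3. Approval problems are solved in §4, with comparative statics in §5. Many actions are treated in §6. The longer proofs are in the appendices.

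## 2 Model

### 2.1 State and payoffs

The state $\theta$ lies in a standard Borel space $\Theta$ and has common prior $p_0$. All functions of the state are bounded and measurable. I write $p(h)=\int h\,dp$ and $h^\pm=\max\{\pm h,0\}$, and $\|h\|$ for the supremum norm.

At each time $t\ge0$, the decision-maker (he) takes an action that is optimal at the public belief $p_t$. This is how he behaves in the Markov perfect equilibria of Escudé and Sinander (2023, Observation 1). The sender (she) then earns a flow payoff $u(p_t)$. She discounts at rate $r>0$, and her value is
$$v=\sup\ \mathbf E\int_0^\infty re^{-rt}u(p_t)\,dt,$$
where the supremum is over the policies defined next.

### 2.2 The sender's information provision

Both players observe a process $X$ in $\mathbf R^d$ satisfying
$$dX_t=\sqrt\lambda\,b_t(\theta)\,dt+dB_t,\qquad X_0=0,$$
where $B$ is a standard Brownian motion and $\lambda>0$ is the *speed*. A *policy* consists of a dimension $d$ and a bounded drift $b$, predictable with respect to $X$ and jointly measurable in $\theta$, that obeys the graduality constraint
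$$|b_t(\theta)-b_t(\theta')|\le1\quad\text{for all }t,\theta,\theta'.\tag{1}$$
For two states, (1) is the constraint of Escudé and Sinander, with $\lambda$ equal to their $\bar\lambda/\sigma^2$. In general it admits every Brownian experiment that respects their constraint on each pair of states.

The sender *stops* by setting $b=0$ forever. She *asks the question* $S\subseteq\Theta$ by setting $d=1$ and $b=\mathbf 1_S$. The likelihood ratio of $S$ against its complement $S^c$ is then $e^{N_t}$, where $N_t=\sqrt\lambda X_t-\lambda t/2$.

**Definition 1.** For $\rho\in(0,1]$, the *$(S,\rho)$-test* asks $S$ until $e^{N_t}$ reaches $1/\rho$, and then stops.

If the test ends, the belief is proportional to $(\mathbf 1_S+\rho\mathbf 1_{S^c})\,p_0$. The case $\rho=1$ amounts to providing no information.

Let $(\mathcal F_t)$ be the filtration of $X$. Given a policy, write $\mathbf P_\nu$ for the joint law of $(\theta,X)$ when $\theta$ has distribution $\nu$. Write $\mathbf P_\theta$ when $\nu$ is a point mass, and $\mathbf P$ when $\nu=p_0$. Stopping times may be infinite, in which case terms multiplied by $e^{-r\tau}$ are zero.

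I use three standard facts. All the laws $\mathbf P_\nu$ are equivalent on each $\mathcal F_t$. Each process $p_t(h)$ is a continuous $\mathbf P$-martingale. And conditional on the history up to a stopping time, the rest of a policy is again a policy, with the current belief as prior.

Speed and impatience enter through the number $\xi>1$ that solves
$$\tfrac12\lambda\,\xi(\xi-1)=r .$$
It falls from $\infty$ to $1$ as $\lambda$ rises from $0$ to $\infty$.

### 2.3 Approval problems

In an *approval problem*,
$$u(p)=p(f)\,\mathbf 1_K(p),\qquad K=\{p:\ p(g_i)\ge0\text{ for }i=1,\dots,n\}.$$
Here $f$ is the sender's gain from approval, and $K$ is the set of beliefs at which approval is granted. The function $g_i$ may be the decision-maker's gain from approval over his $i$th alternative. It may instead be the gain of the $i$th member of a committee that must be unanimous. A decision-maker whose prior has a bounded positive density with respect to $p_0$ is accommodated by multiplying $g_i$ by that density.

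**Definition 2.** The sender is *eager* if $(\xi-1)\,p(f)\ge p(f^-)$ for every $p\in K$.

She is eager at every speed if $f\ge0$. She is eager at all low speeds if $p(f)$ is bounded below on $K$ by a positive number. In the two-action example of Escudé and Sinander, she is eager exactly when $\xi\ge4/3$.

**The canonical example.** The state is the decision-maker's gain from approval, so $n=1$ and $g_1(\theta)=\theta$. The sender wants approval regardless of the state, so $f=1$. The set $\Theta$ is a compact interval with $0$ in its interior. The prior has a strictly positive density and a negative mean.

### 2.4 Unconstrained benchmark

Without a graduality constraint (Kamenica and Gentzkow, 2011), the sender chooses approval probabilities $q:\Theta\to[0,1]$ to maximise $p_0(fq)$, subject to $p_0(g_iq)\ge0$ for each $i$. By linear-programming duality, her value is
$$\inf_{\mu\in\mathbf R^n_+}p_0(h_\mu^+),\qquad\text{where }h_\mu=f+\sum_i\mu_ig_i.\tag{2}$$
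In the canonical example she reveals whether $\theta>c_\infty$, where $c_\infty<0$ solves $\mathbf E[\theta\mid\theta>c_\infty]=0$.

## 3 What graduality permits

Constraint (1) passes from pairs of states to pairs of composite hypotheses. For a distribution $\nu$ on $\Theta$, let
$$\beta^\nu_t=\mathbf E_\nu[b_t(\theta)\mid\mathcal F_t],\qquad V^\nu_t=\mathbf E_\nu\big[|b_t(\theta)-\beta_t^\nu|^2\mid\mathcal F_t\big].$$

**Lemma 1.** Fix a policy and two distributions $\nu,\nu'$. Let $Y_t$ be the density of $\mathbf P_\nu$ with respect to $\mathbf P_{\nu'}$ on $\mathcal F_t$, and let $\alpha_t=\beta^\nu_t-\beta^{\nu'}_t$. Then
$$|\alpha_t|^2+V_t^\nu+V_t^{\nu'}\le1,\tag{3}$$
and $dY_t=\sqrt\lambda\,Y_t\,\alpha_t\cdot dB'_t$, where $B'_t=X_t-\sqrt\lambda\int_0^t\beta^{\nu'}_s ds$ is a $\mathbf P_{\nu'}$-Brownian motion. For every stopping time $\tau$,
$$\mathbf E_{\nu'}\big[e^{-r\tau}Y_\tau^\xi\big]+\mathbf E_{\nu'}\int_0^\tau re^{-rt}Y_t^\xi\,(1-|\alpha_t|^2)\,dt\le1.\tag{4}$$

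*Proof.* For (3), integrate the square of (1) against the product of the two posteriors. By the innovations theorem, $X-\sqrt\lambda\int\beta^\nu dt$ is an $(\mathcal F_t)$-Brownian motion under $\mathbf P_\nu$, and likewise for $\nu'$. The drifts are bounded, so Girsanov's theorem gives the equation for $Y$ (see Liptser and Shiryaev, 2001, ch. 7).

By Itô's lemma and the definition of $\xi$, the process
$$e^{-rt}Y_t^\xi+\int_0^t re^{-rs}Y_s^\xi(1-|\alpha_s|^2)\,ds$$
is a local martingale under $\mathbf P_{\nu'}$. It is non-negative and starts at $1$, which gives (4). ∎

Let $Q$ be the set of functions $q$ on $\Theta$ such that $\rho^\xi\le q\le\rho^{\xi-1}$ for some $\rho\in[0,1]$. Call such a $\rho$ a *parameter* of $q$.

**Theorem 1 (attainable discount factors).** There exist a policy and a stopping time $\tau$ with $\mathbf E_\theta[e^{-r\tau}]=q(\theta)$ for all $\theta$ if and only if $q\in Q$. The end of the $(S,\rho)$-test attains
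$$q_{S,\rho}=\rho^{\xi-1}\mathbf 1_S+\rho^\xi\mathbf 1_{S^c}.$$

*Proof.* For necessity, apply Lemma 1 to the point masses at $\theta$ and $\theta'$. Hölder's inequality and (4) give
$$q(\theta)=\mathbf E_{\theta'}[e^{-r\tau}Y_\tau]\le\big(\mathbf E_{\theta'}[e^{-r\tau}Y_\tau^\xi]\big)^{1/\xi}\big(\mathbf E_{\theta'}[e^{-r\tau}]\big)^{(\xi-1)/\xi}\le q(\theta')^{(\xi-1)/\xi}.\tag{5}$$
Thus $q\in Q$, with parameter $(\inf q)^{1/\xi}$.

For sufficiency, take $\tau=\infty$ if $\rho=0$, and $\tau=0$ if $\rho=1$. Otherwise write $q=\rho^{\kappa}$ with $\kappa(\theta)\in[\xi-1,\xi]$, and use the constant scalar drift
$$b=\tfrac12\big(1-\kappa+\xi(\xi-1)/\kappa\big).$$
This falls from $1$ to $0$ as $\kappa$ rises from $\xi-1$ to $\xi$, so it satisfies (1).

Under $\mathbf P_\theta$, the process $N$ has drift $\lambda(b(\theta)-1/2)$ and variance rate $\lambda$. Hence $\exp(\kappa(\theta)N_t-rt)$ is a martingale. Let $\tau$ be the first time that $e^{N_t}=1/\rho$. The martingale is bounded until $\tau$ and tends to zero on $\{\tau=\infty\}$, so $\mathbf E_\theta[e^{-r\tau}]=\rho^{\kappa(\theta)}$. For $q=q_{S,\rho}$, this construction is the $(S,\rho)$-test. ∎

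The set $Q$ is closed under averaging. Indeed, an average of functions with parameters $\rho$ has as a parameter the $\xi$th root of the average of $\rho^\xi$, because $x\mapsto x^{(\xi-1)/\xi}$ is concave.

## 4 The value and form of optimal persuasion

The decision-maker acts at every instant, so the sender could keep investigating after winning approval. An eager sender has no reason to.

**Lemma 2.** In an approval problem with an eager sender, $v=p_0(f)$ whenever $p_0\in K$.

The proof is in Appendix A. For $G,L\ge0$, define
$$\Phi(G,L)=\max_{\rho\in[0,1]}\rho^{\xi-1}(G-\rho L)=
\begin{cases}G-L&\text{if }(\xi-1)G\ge\xi L,\\[4pt]\dfrac{(\xi-1)^{\xi-1}}{\xi^\xi}\,\dfrac{G^\xi}{L^{\xi-1}}&\text{otherwise.}\end{cases}$$
If $G>0$, the unique maximiser is $\rho=\min\{1,(\xi-1)G/(\xi L)\}$.

**Theorem 2 (one question suffices).** Consider an approval problem with an atomless prior and an eager sender.

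(a) The sender's value is
$$v=\max\big\{p_0(fq):\ q\in Q,\ p_0(g_iq)\ge0\text{ for all }i\big\}=\inf_{\mu\in\mathbf R_+^n}\Phi\big(p_0(h_\mu^+),\,p_0(h_\mu^-)\big).\tag{6}$$

(b) Some $(S,\rho)$-test is optimal among all policies.

(c) Suppose that $v>0$, and that the infimum is attained at a $\mu$ with $h_\mu\ne0$ a.e. Let
$$S=\{h_\mu>0\},\qquad\rho=\min\Big\{1,\ \frac{\xi-1}{\xi}\,\frac{p_0(h_\mu^+)}{p_0(h_\mu^-)}\Big\}.\tag{7}$$
Under every optimal policy, the belief process stopped at first approval has the same law as the belief process of the $(S,\rho)$-test.

At $\xi=1$ the maximum defining $\Phi(G,L)$ equals $G$, so (6) becomes the unconstrained value (2).

*Proof.* Regard $Q$ as a subset of $L^2(p_0)$. It is bounded and convex. It is also closed, as one sees by passing to a subsequence along which the parameters converge and the functions converge a.e. So $Q$ is weakly compact. Since $q=0$ is feasible, the maximum in (6) is attained. Call it $w$.

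*No policy earns more than $w$.* Fix a policy. Let $\tau$ be the first time that $p_t\in K$, and let $q(\theta)=\mathbf E_\theta[e^{-r\tau}]$. Then $q\in Q$ by Theorem 1, and
$$p_0(g_iq)=\mathbf E[e^{-r\tau}p_\tau(g_i)]\ge0 .$$
The sender earns nothing before $\tau$. By Lemma 2, her payoff is therefore at most $\mathbf E[e^{-r\tau}p_\tau(f)]=p_0(fq)\le w$.

*A test earns $w$.* Eagerness implies $u\ge0$. So if $w=0$, every test is optimal. Otherwise a maximiser has a parameter $\rho>0$, and can be written as $\rho^\xi+(\rho^{\xi-1}-\rho^\xi)s$ with $s:\Theta\to[0,1]$.

The theorem of Dvoretzky, Wald and Wolfowitz (1951) says that for an atomless $p_0$, any such $s$, and finitely many integrable functions $h$, there is a set $S$ with $p_0(h\mathbf 1_S)=p_0(hs)$ for each $h$. Apply it to $f,g_1,\dots,g_n$. Then $q_{S,\rho}$ is also a maximiser.

The $(S,\rho)$-test ends at the belief proportional to $q_{S,\rho}\,p_0$. This belief lies in $K$, because $q_{S,\rho}$ is feasible. So the test earns at least $p_0(fq_{S,\rho})=w$. This proves (b) and the first equality in (6).

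*Duality.* The map $(q,\mu)\mapsto p_0(h_\mu q)$ is affine and continuous in each argument, and $Q$ is convex and weakly compact. Sion's (1958) minimax theorem therefore gives
$$w=\max_{q\in Q}\inf_\mu p_0(h_\mu q)=\inf_\mu\max_{q\in Q}p_0(h_\mu q).$$
Among functions with parameter $\rho$, the inner maximum on the right is attained by $q_{S,\rho}$ with $S=\{h_\mu>0\}$. Its value is $\rho^{\xi-1}p_0(h_\mu^+)-\rho^\xi p_0(h_\mu^-)$. Maximising over $\rho$ gives the second equality in (6).

Part (c) is proved in Appendix B. ∎

To apply part (c), it is enough to find a $\mu$ for which the function $q=q_{S,\rho}$ defined by (7) satisfies
$$p_0(g_iq)\ge0\quad\text{and}\quad\mu_i\,p_0(g_iq)=0\quad\text{for all }i.\tag{8}$$
For then $q$ is feasible and $p_0(fq)=\Phi(p_0(h_\mu^+),p_0(h_\mu^-))$, so $\mu$ attains the infimum.

The optimal policy uses only the signal of Escudé and Sinander, applied to a single event. Theorem 2 therefore holds for every technology that allows the tests and is contained in (1). It also shows that secrecy has no value when approval cannot be revoked.

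**Corollary 1.** Let the prior be atomless, and let $f$ be arbitrary. Suppose that approval is irreversible, and is granted when the sender applies for it at a public belief in $K$. Then her value is given by the two expressions in (6). This remains so if she observes $X$ privately and can commit to any rule for public disclosure.

*Proof.* Let $\tau$ be the approval time. Its discount factors $q$ lie in $Q$, by Theorem 1 and averaging over any randomisation. Conditioning on public information at $\tau$ gives $p_0(g_iq)\ge0$. Her payoff $p_0(fq)$ is thus at most $w$. She attains $w$ by applying at the end of the public test constructed above, or by never applying if $w=0$. ∎

**Remark 1.** A finite-state problem can be given an atomless prior by adjoining a payoff-irrelevant uniform coordinate. This lets questions depend on a hidden randomisation. I do not claim Theorem 2 for finite state spaces without it.

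**Remark 2.** Convexity of $K$ cannot be dropped. Suppose that the state is one of three equally likely types, and that approval requires some type to have probability at least $0.9$. A fixed question keeps the belief on a line through the prior. Such a line meets at most one of the three parts of $K$, so the payoff is at most $(1/3)/0.9$. An experiment that separates all three types has a payoff tending to $1$ as $\lambda\to\infty$.

## 5 Speed and the question asked

### 5.1 Comparative statics

In the canonical example, write $m_+(c)=\mathbf E[\theta\mid\theta>c]$ and $m_-(c)=\mathbf E[\theta\mid\theta\le c]$.

**Proposition 1.** In the canonical example, every optimal policy generates, until approval, the beliefs of the $(S,\rho)$-test with $S=\{\theta>c\}$ and $\rho=-p_0(\theta\mathbf 1_S)/p_0(\theta\mathbf 1_{S^c})$. Here $c$ is the unique solution in $(c_\infty,0)$ of
$$\frac{1-c/m_+(c)}{1-c/m_-(c)}=\frac{\xi}{\xi-1}.\tag{9}$$
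As $\lambda$ rises from $0$ to $\infty$, the cutoff $c$ falls strictly from $0$ to $c_\infty$, and $\rho$ falls strictly to $0$. Optimal policies at two different speeds provide Blackwell-incomparable long-run information about $\theta$.

The proof is in Appendix C.

The sender tries to show that her project is not worse than the status quo by more than $|c|$. Projects above the cutoff are eventually approved for sure. Those below it, however bad, are approved with probability $\rho$. Lowering the cutoff gets more mediocre projects through, but the decision-maker then demands stronger evidence. A faster sender minds the extra wait less.

### 5.2 Slowness can benefit the decision-maker

With two states, an expected-utility decision-maker always gains from a higher speed (Escudé and Sinander, 2023, §5.2). This too fails once the sender chooses the question.

**A three-action example.** A project is good, middling or bad, with equal probabilities. The state also has a uniform coordinate, as in Remark 1. The decision-maker earns $0$ from doing nothing, $g=(1,-\frac14,-1)$ from approval, and $g'=(-2,2,-1)$ from an alternative use of the project. The sender earns $1$ from approval and $0$ otherwise. Thus $g_1=g$ and $g_2=g-g'$. Direct calculation verifies (7) and (8) in both of the following cases.

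| speed | $\xi$ | $\mu$ | $h_\mu$ | $S$ | $\rho$ |
|---|---|---|---|---|---|
| $\lambda=8r/3$ | $3/2$ | $(\frac{17}6,0)$ | $(\frac{23}6,\frac7{24},-\frac{11}6)$ | good or middling | $3/4$ |
| $\lambda=r$ | $2$ | $(\frac{21}5,0)$ | $(\frac{26}5,-\frac1{20},-\frac{16}5)$ | good | $4/5$ |

In both cases $p_t(g)=0$ at first approval. An optimal policy then keeps the belief in $K$, so $p_t(g)$ is a non-negative martingale and stays at zero. The decision-maker therefore earns nothing after approval.

Before approval, the faster sender induces beliefs proportional to $(x,x,1)$ with $x<4/3$. At these beliefs the decision-maker does nothing. The slower sender induces beliefs proportional to $(x,1,1)$, and the alternative use is strictly profitable whenever $x<1/2$. So, whatever his discount rate, his expected payoff is zero with the faster sender and strictly positive with the slower one.

## 6 Many actions and the slow limit

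Now let the actions be $0,1,\dots,n$. Write $f_j$ and $g_j$ for the sender's and the decision-maker's gains when action $j-1$ is replaced by $j$. Assume that for some $\delta>0$,
$$f_j\ge\delta\quad(1\le j\le n),\qquad g_j\ge g_{j+1}+\delta\quad(1\le j<n).\tag{10}$$
Thus the sender prefers higher actions, and the decision-maker's payoff is strictly concave in his action. He breaks ties upward, so
$$u(p)=\sum_{j=1}^n p(f_j)\,\mathbf 1\{p(g_j)\ge0\}.$$
In this section the prior may have atoms.

Suppose that at the prior he strictly prefers an action $k<n$. Write $f=f_{k+1}$, $g=g_{k+1}$ and $\bar g=g_k$. If $k=0$, let $\bar g$ be the constant $\|g\|+\delta$. Then $p_0(\bar g)>0>p_0(g)$. Assume that moving up is sometimes good for him and almost never neutral:
$$p_0(g>0)>0,\qquad p_0(g=0)=0.\tag{11}$$
Call $S=\{g>0\}$ *the decision-maker's question*.

Let $\tau$ be the first time that $p_t(g)$ or $p_t(\bar g)$ is zero, which is when he first becomes indifferent. Let $H=\{\tau<\infty,\ p_\tau(g)=0\}$. If the sender stops at $\tau$, his long-run action is $k+1$ on $H$ and $k$ otherwise. Define
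$$\rho_0=\frac{p_0(g^+)}{p_0(g^-)},\qquad y=\Big(-\frac{p_0(\bar g\mathbf 1_{S^c})}{p_0(\bar g\mathbf 1_S)}\Big)^+,\qquad\pi=\frac{1-y}{1-y\rho_0}\,\big(\mathbf 1_S+\rho_0\mathbf 1_{S^c}\big).$$
When the sender asks $S$, the time $\tau$ is when the likelihood ratio leaves $(y,1/\rho_0)$. By optional stopping, $\pi(\theta)$ is then the probability of $H$ in state $\theta$.

**Theorem 3 (slow limit).** In this setting, under (10) and (11):

(a) For all small enough $\lambda$, every policy is weakly improved by stopping at $\tau$. If in addition $k=0$ and the prior is atomless, then a test is exactly optimal, and $v$ is given by (6) for the approval problem with data $(f,g)$.

(b) As $\lambda\to0$,
$$\frac{v-u(p_0)}{\rho_0^{\xi-1}p_0(f\mathbf 1_S)+\rho_0^\xi\,p_0(f\mathbf 1_{S^c})}\to1.$$
Asking $S$ until $\tau$ secures a share of the gain $v-u(p_0)$ that tends to $1$.

(c) For each $\lambda$, take any policy that is optimal, or merely within $\exp(-1/\lambda^2)$ of optimal. Then, as $\lambda\to0$,
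$$\int\big|\mathbf P_\theta(H)-\pi(\theta)\big|\,p_0(d\theta)\to0 .$$

The proof is in Appendix D.

Part (c) does not follow from part (b). A slow sender's gain comes almost entirely from rare histories on which she succeeds quickly. The long-run outcome is determined by typical histories, which contribute a vanishing share of that gain. The proof therefore uses optimality after each unit of time, over a horizon of order $1/\lambda$, to show that she keeps asking nearly the same question.

# Appendices

## A Proof of Lemma 2

Stopping at once earns $p_0(f)$. It remains to show that no policy earns more.

If $p_0(f^-)=0$, then $u(p_t)\le p_t(f)$, and the claim follows because $p_t(f)$ is a martingale.

Otherwise $p_0(f^+)>0$ by eagerness. Apply Lemma 1 with $\nu$ and $\nu'$ proportional to $f^+p_0$ and $f^-p_0$. The ratio $R_t=p_t(f^+)/p_t(f^-)$ equals $R_0Y_t$. Put $\bar x=\xi/(\xi-1)$. Eagerness says that $R_t\ge\bar x$ whenever $p_t\in K$, so
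$$u(p_t)\le p_t(f^-)\,(R_t-1)\,\mathbf 1\{R_t\ge\bar x\}.$$

Let $\psi(x)=\Phi(x,1)$. It equals $(\bar x-1)(x/\bar x)^\xi$ below $\bar x$, and $x-1$ from $\bar x$ onward. It is continuously differentiable and piecewise smooth, so Itô's lemma applies. The quantity $\frac12\lambda x^2\psi''(x)$ equals $r\psi(x)$ below $\bar x$ and zero above. Since $|\alpha_t|\le1$, the process
$$e^{-rt}\psi(R_t)+\int_0^tre^{-rs}(R_s-1)\mathbf 1\{R_s\ge\bar x\}\,ds$$
is a non-negative local supermartingale under $\mathbf P_{\nu'}$, and hence a supermartingale.

The density of $\mathbf P_{\nu'}$ with respect to $\mathbf P$ on $\mathcal F_t$ is $p_t(f^-)/p_0(f^-)$. So the sender's payoff is at most $p_0(f^-)\psi(R_0)$. This equals $p_0(f)$, because $R_0\ge\bar x$. ∎

## B Proof of Theorem 2(c)

Take an optimal policy, with first approval time $\tau$ and discount factors $q$. The proof of (a) shows that $q$ solves the programme in (6). Thus
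$$p_0(h_\mu q)\ge p_0(fq)=v=\max_{q'\in Q}p_0(h_\mu q').$$
Since $v>0$, we have $p_0(h_\mu^+)>0$, so the maximising parameter is unique. Since $h_\mu\ne0$ a.e., it follows that $q=q_{S,\rho}$ a.e. If $\rho=1$, then $\tau=0$ and there is nothing more to prove.

Otherwise $0<p_0(S)<1$. Apply Lemma 1 with $\nu=p_0(\cdot\mid S)$ and $\nu'=p_0(\cdot\mid S^c)$. We have $\mathbf E_\nu[e^{-r\tau}]=\rho^{\xi-1}$ and $\mathbf E_{\nu'}[e^{-r\tau}]=\rho^\xi$. So both inequalities in (5), written for $\nu$ and $\nu'$, hold with equality.

Equality in the second, together with (4), gives $|\alpha_t|=1$ for a.e. $t<\tau$, almost surely. By (3), $V^\nu_t=V_t^{\nu'}=0$ at those times. Hence the posteriors conditional on $S$ and on $S^c$ do not move, and $p_t$ is proportional to $(Y_t\mathbf 1_S+\mathbf 1_{S^c})p_0$ until $\tau$. By Lévy's theorem, $\log Y$ is until $\tau$ a Brownian motion with variance rate $\lambda$. Its drift is $\lambda/2$ under $\mathbf P_\nu$ and $-\lambda/2$ under $\mathbf P_{\nu'}$, just as for $N$ in the test.

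Equality in Hölder's inequality makes $Y_\tau$ constant on $\{\tau<\infty\}$. The constant is $\rho^{\xi-1}/\rho^\xi=1/\rho$. The process $Y$ cannot reach $1/\rho$ before $\tau$, since the belief would then be in $K$. So $\tau$ is the first time that $Y_t=1/\rho$. ∎

## C Proof of Proposition 1

Write $\Gamma(c)$ for the left-hand side of (9). On $(c_\infty,0)$ we have $m_-(c)<c<0<m_+(c)$, so $\Gamma$ is continuous and exceeds $1$. It tends to $1$ as $c\uparrow0$ and to $\infty$ as $c\downarrow c_\infty$. Hence (9) has a solution.

Take any solution $c$, and set $\mu=-1/c$. Then $h_\mu=1-\theta/c$, so $S=\{\theta>c\}$. By (9),
$$\frac{\xi-1}\xi\,\frac{p_0(h_\mu^+)}{p_0(h_\mu^-)}=\frac{\xi-1}\xi\,\frac{p_0(S)\,(m_+-c)}{p_0(S^c)\,(c-m_-)}=-\frac{p_0(S)\,m_+}{p_0(S^c)\,m_-}.$$
This is the stated $\rho$. It lies in $(0,1)$ because the prior mean is negative. It also gives $p_0(\theta q_{S,\rho})=0$. So (8) holds, and Theorem 2(c) applies.

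Two different solutions of (9) would give two different laws for the optimal belief process, which is impossible. Every number above $1$ equals $\xi/(\xi-1)$ at some speed, so $\Gamma$ is injective. Being continuous, it is strictly decreasing. The claim about $c$ follows, since $\xi/(\xi-1)$ rises from $1$ to $\infty$ with $\lambda$.

The claim about $\rho$ follows from $\rho=I/(I+|p_0(\theta)|)$, where $I=p_0(\theta\mathbf 1_{\{\theta>c\}})$. This $I$ is strictly increasing in $c$ on $[c_\infty,0]$ and vanishes at $c_\infty$.

Finally, as in §5.2, the posterior mean stays at zero after approval under any optimal policy. So the limiting belief either has mean zero or equals $p_0(\cdot\mid\theta\le c)$, and the latter occurs with positive probability.

Suppose that an optimal policy at another speed, with cutoff $c'\neq c$, were Blackwell-more informative. Then $p_0(\cdot\mid\theta\le c)$ would be an average of that policy's limiting beliefs. The beliefs in the average must be concentrated on $\{\theta\le c\}$, and so have negative mean. The only candidate is $p_0(\cdot\mid\theta\le c')$, which is a different measure. This is a contradiction. ∎

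## D Proof of Theorem 3

### D.1 Part (a)

Fix $j$, and put $h=f_j+\delta^{-1}\big(\sum_i\|f_i\|\big)g_j$. I claim that
$$u(p)\le\sum_{i<j}p(f_i)+p(h)\,\mathbf 1\{p(g_j)\ge0\},$$
with equality if $p(g_j)=0$. If $p(g_j)<0$, the action is below $j$. If $0\le p(g_j)<\delta$, the action is exactly $j$. If $p(g_j)\ge\delta$, then $p(h)\ge\sum_i\|f_i\|$. The claim follows in each case from (10).

The first term on the right is a martingale along any policy. The second is the payoff of an approval problem in which $p(h)\ge\delta$ on the approval set. Its sender is eager once $(\xi-1)\delta\ge\|h\|$. So for small $\lambda$, Lemma 2 shows that stopping is optimal at every belief with $p(g_j)=0$, for every $j$.

A policy that stops at $\tau$ earns $u(p_0)$ plus the *gain*
$$\mathbf E\big[e^{-r\tau}f(\theta)\mathbf 1_H\big].$$
If $k=0$, this is its payoff in the approval problem $(f,g)$, whose flow payoff is everywhere at most $u$. The rest of (a) follows from Theorem 2.

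From now on, all policies stop at $\tau$. This does not change $H$.

### D.2 Part (b)

For a belief $p$ equivalent to $p_0$, define
$$\rho(p)=\frac{p(g^+)}{p(g^-)},\qquad W(p)=\rho(p)^{\xi-1}p(f\mathbf 1_S)+\rho(p)^\xi p(f\mathbf 1_{S^c}),$$
$$e(p)=p\big(-\xi^{-1/2}<g<0\big)+\|g\|\,\xi^{-1/2}.$$
Fix a positive $\eta<\min\{\rho_0,p_0(\bar g),\delta\}$. Let $D$ be the set of such beliefs with $\eta\le\rho(p)\le1$ and $p(\bar g)\ge\eta$. Put $C=\|f\|/(\delta\eta)$. Since $W\ge\delta\rho^\xi$ on $D$, we have $\|f\|\rho^{\xi-1}\le CW$ there.

**Lemma 3.** Starting from any $p\in D$, every policy has gain at most $(1+Ce(p))W(p)$. Asking $S$ until $\tau$ has gain at least $(1-\varepsilon)W(p)$, where $\varepsilon=C\exp(-(\xi-1)\eta/\|\bar g\|)$.

*Proof.* Write $\rho=\rho(p)$. Apply Theorem 1 to the stopping time that equals $\tau$ on $H$ and $\infty$ elsewhere. It yields a $q\in Q$, with parameter $x$ say. The gain is $p(fq)$, and $p(gq)=0$. Therefore
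$$0\le p\big(g^-(q-x^\xi)\big)\le x^{\xi-1}p(g^+)-x^\xi p(g^-)=p(g^-)\,x^{\xi-1}(\rho-x)\le\frac{\|g\|\,\rho^{\xi-1}}\xi.$$
The last step uses $x^{\xi-1}(\rho-x)\le\rho^\xi/\xi$. The display shows that $x\le\rho$. Splitting $S^c$ according to whether $g^-<\xi^{-1/2}$, it also gives
$$p\big((q-x^\xi)\mathbf 1_{S^c}\big)\le\rho^{\xi-1}e(p).$$
Hence $p(fq)\le W(p)+\|f\|\rho^{\xi-1}e(p)$, which is the upper bound.

For the lower bound, asking $S$ until $p_t(g)=0$ is the $(S,\rho)$-test. By Theorem 1, the expected discounted value of $f$ at its end is $W(p)$. Suppose that the test can pass through a belief $p'$ with $p'(\bar g)=0$. By the strong Markov property, stopping there loses at most $W(p')\le\|f\|\rho(p')^{\xi-1}$.

Along the test, $\rho(p_t)=\rho e^{N_t}$, and $p_t(\bar g)$ is a function of $N_t$. That function is positive for $N_t\ge0$, because $\bar g>0$ on $S$. Its derivative is the posterior covariance of $\bar g$ and $\mathbf 1_S$, which is at most $\|\bar g\|$ in absolute value. Thus $\rho(p')\le\rho\exp(-\eta/\|\bar g\|)$, and the lower bound follows. ∎

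Both $e(p_0)$ and $\varepsilon$ vanish as $\lambda\to0$. So Lemma 3 at $p=p_0$ proves (b).

### D.3 Part (c)

Keep $\eta$ fixed, and let $o(1)$ refer to $\lambda\to0$. Let $\nu^\pm$ be proportional to $g^\pm p_0$, with laws $\mathbf P_\pm$. Take $Y$ and $\alpha$ from Lemma 1 for the pair $(\nu^+,\nu^-)$. Then $\rho_t:=\rho(p_t)=\rho_0Y_t$. Put $\ell_t=1-|\alpha_t|^2\in[0,1]$.

Let $\sigma$ be the first time that $\rho_t\in\{\eta,1\}$ or $p_t(\bar g)=\eta$, capped at $T=\eta^{-3}/\lambda$. Then $\sigma\le\tau$, and $p_t\in D$ until $\sigma$.

**Step 1: the sender nearly always asks the decision-maker's question.** I show that
$$\lambda\,\mathbf E\int_0^\sigma\ell_t\,dt\to0.\tag{12}$$

Take any $h\ge0$ with $p_0(h)>0$. Lemma 1, with $\nu$ proportional to $hp_0$ and $\nu'=p_0$, gives $dp_t(h)/p_t(h)=\sqrt\lambda\,a^h_t\cdot d\hat B_t$. Here $|a^h_t|\le1$, and $\hat B$ is a $\mathbf P$-Brownian motion that does not depend on $h$. Moreover $\alpha=a^{g^+}-a^{g^-}$.

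By Itô's lemma, the process $\rho_t^\kappa\,p_t(h)$ has proportional volatility $\sqrt\lambda(\kappa\alpha+a^h)$ and proportional drift
$$\tfrac12\lambda\kappa(\kappa-1)|\alpha|^2+\lambda\kappa\,\alpha\cdot(a^h-a^{g^-}).$$
For $\kappa\in\{\xi-1,\xi\}$ this drift is $r|\alpha|^2+O(\lambda\xi)$. Note that $\lambda\xi\to0$, while $\sqrt\lambda\,\xi$ stays bounded. The process $Z_t=e^{-rt}W(p_t)$ is a discounted sum of two positive terms of this form. Hence
$$dZ_t/Z_t=\big(-r\ell_t+O(\lambda\xi)\big)\,dt+\zeta_t\cdot d\hat B_t,\tag{13}$$
where $\zeta$ and the implied constant are bounded uniformly over histories and small $\lambda$.

Let $M_t=\mathbf E[e^{-r\tau}f(\theta)\mathbf 1_H\mid\mathcal F_t]$, and let $\sigma_i=\min\{\sigma,i\}$ for integers $i\ge0$. The upper bound in Lemma 3 gives
$$M_{\sigma_i}\le\big(1+Ce(p_{\sigma_i})\big)Z_{\sigma_i}.\tag{14}$$
The sender could switch to asking $S$ at time $\sigma_i$, on the event that $M_{\sigma_i}<(1-\varepsilon)Z_{\sigma_i}$. The lower bound in Lemma 3 and near-optimality then give
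$$\mathbf E\big[\big((1-\varepsilon)Z_{\sigma_i}-M_{\sigma_i}\big)^+\big]\le\exp(-1/\lambda^2).$$
Since $Z_{\sigma_i}\ge\delta\eta^\xi e^{-rT}=\exp(-O(1/\lambda))$, it follows that
$$\mathbf E[M_{\sigma_i}/Z_{\sigma_i}]\ge1-o(1).\tag{15}$$
This estimate and those below are uniform in $i$.

For $t\in[i,i+1]$, put $R_t=Z_{\min\{\sigma,t\}}/Z_{\sigma_i}$. The coefficients in (13) are bounded, so $\mathbf E[R_t^2]$ and $\mathbf E[R_t^{-1}]$ are bounded. The martingale property of $M$, together with (14) and (15), gives
$$1-o(1)\le\mathbf E[M_{\sigma_{i+1}}/Z_{\sigma_i}]\le\mathbf E[R_{i+1}]+C\,\mathbf E[R_{i+1}\,e(p_{\sigma_{i+1}})].$$
The function $e$ is bounded and affine in the belief, so $\mathbf E[e(p_{\sigma_{i+1}})]=e(p_0)\to0$. By the Cauchy–Schwarz inequality, the last term is $o(1)$. Thus $\mathbf E[R_{i+1}]\ge1-o(1)$.

Taking expectations in (13) now gives $\mathbf E\int_{\sigma_i}^{\sigma_{i+1}}\ell_tR_t\,dt=o(1)$. A second use of Cauchy–Schwarz yields
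$$\mathbf E\int_{\sigma_i}^{\sigma_{i+1}}\ell_t\,dt\le\Big(\mathbf E\int_{\sigma_i}^{\sigma_{i+1}}\ell_tR_t\,dt\Big)^{1/2}\Big(\mathbf E\int_i^{i+1}R_t^{-1}dt\Big)^{1/2}=o(1).$$
There are at most $T+1$ relevant values of $i$, and $\lambda(T+1)$ is bounded. Summing over $i$ proves (12). The laws $\mathbf P_\pm$ have uniformly bounded densities with respect to $\mathbf P$, so (12) holds under them too.

**Step 2: nothing else is learnt before $\sigma$.** By Girsanov's theorem, the relative entropy of $\mathbf P_\theta$ with respect to $\mathbf P_+$ on $\mathcal F_\sigma$ is
$$\tfrac12\lambda\,\mathbf E_\theta\int_0^\sigma|b_t(\theta)-\beta^{\nu^+}_t|^2\,dt.$$
Its $\nu^+$-average is $\frac12\lambda\,\mathbf E_+\int_0^\sigma V_t^{\nu^+}dt$, which vanishes by (3) and (12). The same holds for $\nu^-$.

By Pinsker's inequality, the corresponding total-variation distances vanish in $\nu^\pm$-probability. By (11), the measures $\nu^+$ and $\nu^-$ are equivalent to $p_0$ restricted to $S$ and $S^c$. So, uniformly over events $E\in\mathcal F_\sigma$,
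$$\int\big|\mathbf P_\theta(E)-\mathbf P_+(E)\mathbf 1_S(\theta)-\mathbf P_-(E)\mathbf 1_{S^c}(\theta)\big|\,p_0(d\theta)\to0.\tag{16}$$

**Step 3: exit probabilities.** Write $\approx$ for equality up to $O(\eta)+o(1)$, where the constant in $O(\eta)$ depends on neither $\eta$ nor $\lambda$. Partition the histories into
$$E_0=\{\rho_\sigma=1\},\qquad E_1=\{p_\sigma(\bar g)=\eta\},\qquad E_2=\{\rho_\sigma=\eta\}\setminus E_1,$$
and a remainder $E_3\subseteq\{\sigma=T\}$. The events $E_0$ and $E_1$ are disjoint because $\eta<\delta$.

Under $\mathbf P_-$, the process $\rho_t$ is a martingale that stays in $[\eta,1]$ until $\sigma$. Hence
$$1\ge\lambda\,\mathbf E_-\int_0^\sigma\rho_t^2(1-\ell_t)\,dt\ge\eta^2\big(\lambda\,\mathbf E_-[\sigma]-o(1)\big).$$
Markov's inequality gives $\mathbf P_-(E_3)\approx0$. The density of $\mathbf P_+$ with respect to $\mathbf P_-$ on $\mathcal F_\sigma$ is $\rho_\sigma/\rho_0$. Therefore
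$$\mathbf P_+(E_3)\approx0,\qquad\mathbf P_+(E_2)\approx0,\qquad\mathbf P_-(E_0)=\rho_0\,\mathbf P_+(E_0).$$

Let $a=p_0(\bar g\mathbf 1_S)>0$ and $a'=p_0(\bar g\mathbf 1_{S^c})$. Since $a+a'>0$, we have $y<1$. By (16), for $E\in\mathcal F_\sigma$,
$$\mathbf E[p_\sigma(\bar g)\mathbf 1_E]=a\,\mathbf P_+(E)+a'\,\mathbf P_-(E)+o(1).$$
The left-hand side lies in $[0,\eta]$ for $E=E_1$, and is non-negative for $E=E_2$.

If $a'\ge0$, then $y=0$ and $\mathbf P_+(E_1)\approx0$. If $a'<0$, then $\mathbf P_-(E_2)\approx0$ and $\mathbf P_+(E_1)\approx y\,\mathbf P_-(E_1)$. In both cases,
$$1-\mathbf P_+(E_0)\approx y\,\big(1-\mathbf P_-(E_0)\big).$$
It follows that $\mathbf P_+(E_0)\approx(1-y)/(1-y\rho_0)$. Together with (16), this gives
$$\int|\mathbf P_\theta(E_0)-\pi(\theta)|\,p_0(d\theta)\approx0.\tag{17}$$

**Step 4: little changes after $\sigma$.** Clearly $E_0\subseteq H$. By (16), $\mathbf P(E_3)\approx0$.

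The martingale $p_t(\bar g)$ is non-negative. It equals $\eta$ at time $\sigma$ on $E_1$, and is at least $\delta$ at time $\tau$ on $H$. So $\mathbf P(H\cap E_1)\le\eta/\delta$.

On the event $H\cap E_2\in\mathcal F_\tau$ we have $p_\tau(g)=0$. Hence
$$\mathbf E\big[|g(\theta)|\mathbf 1_{H\cap E_2}\big]=2\,\mathbf E\big[g^+(\theta)\mathbf 1_{H\cap E_2}\big]\le2\,p_0(g^+)\,\mathbf P_+(E_2)\approx0.$$

Combining these bounds with (17) gives
$$\int|g(\theta)|\,\big|\mathbf P_\theta(H)-\pi(\theta)\big|\,p_0(d\theta)\approx0 .$$
The left-hand side does not depend on $\eta$. Letting $\lambda\to0$ and then $\eta\to0$ shows that it vanishes. Since $g\ne0$ a.e., the functions $\mathbf P_\theta(H)$ converge to $\pi$ in $p_0$-measure. They are bounded, so they converge in $L^1(p_0)$. ∎
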